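# How Many Scales Fit in Constant Depth? Tight Circuit Depth Bounds for Visual Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Li, Liang, Shi and Song showed that a Visual AutoRegressive (VAR) model with a constant number of scales can be simulated in uniform $\mathsf{TC}^0$. We study how far the number of scales can grow. If the $k$-th token map holds $b_k$ bits, the depth of a size-$S$ simulation is governed by $\Delta_S=\sum_k\min\{1,b_k/\log S\}$. For a fixed codebook and doubling resolution, the $\mathsf{TC}^0$ bound extends to $\log_4\log n+O(1)$ scales. Our main result is a matching unconditional lower bound for AND/OR circuits. For every schedule with $\Delta_S\le\log n/\log\log n$, there is a VAR model whose individual steps are in $\mathsf{AC}^0$, but whose output needs depth $\Omega(\Delta_S)$, even on average. Pointer chasing, the usual hard task here, can only give the logarithm of this bound. The threshold $\log_4\log n+O(1)$ also holds against circuits with $n^{o(1)}$ majority gates. It holds against all of $\mathsf{TC}^0$ unless logarithmic space has polynomial-size threshold circuits of depth $o(\log n)$.

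## 1 Introduction

Image generators build their output in stages, and the number of stages limits how much sequential computation they can perform. The Visual AutoRegressive model (VAR) [TJY+24] starts from one token and predicts a pyramid of token maps of increasing resolution. Each map is quantized against a codebook, up-interpolated, and fed back to a Transformer that predicts the next map.

Ke, Li, Liang, Shi and Song [KLL+25] initiated the circuit complexity of this architecture. They placed VAR models with hidden dimension $O(n)$ and precision $\mathrm{poly}(n)$ in uniform $\mathsf{TC}^0$. Their proof composes $O(1)$ layers, with one up-interpolation per layer, so it covers $O(1)$ scales. A pyramid that doubles its resolution until it has $n$ tokens has $\Theta(\log n)$ scales. This leaves the following question:

> *How many scales can a constant-depth circuit simulate, and how much depth does each further scale cost?*

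The answer depends on the shape of the pyramid. Coarse maps hold so few bits that a circuit can try all their values at once, while finer maps do not allow this. If the $k$-th of $r$ maps holds $b_k$ bits, we define the *effective number of scales* at circuit size $S$ as

$$\Delta_S:=\sum_{k=1}^r\min\Big\{1,\frac{b_k}{\log S}\Big\}.$$

A single attention layer can compute majority, which is already hard for AND/OR circuits. To isolate the cost of the scales, our lower bounds use models in which every individual step is in $\mathsf{AC}^0$. Our contributions are as follows.

- **Upper bound.** Every VAR model has threshold circuits of size $S\cdot\mathrm{poly}(n)$ and depth $O(1+\Delta_S)$ (Theorem 5.2). With a fixed codebook and doubling resolution, $\log_4\log n+O(1)$ scales stay in uniform $\mathsf{TC}^0$.
- **Matching lower bound.** For every schedule and $n\le S\le 2^{\log^2n}$, some model with $\mathsf{AC}^0$ steps requires size-$S$ AND/OR circuits to have depth $\Omega(\min\{\Delta_S,\log n/\log\log n\})$ (Theorem 7.4). Within this range, $j$ doublings beyond $\log_4\log n$ force depth $(1-o(1))j$ at polynomial size (Corollary 7.7).
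- **Majority gates.** Whenever $\Delta_n$ is unbounded, constant-depth polynomial-size simulation fails even with $n^{o(1)}$ majority gates. If $\Delta_n\to\infty$, it fails with any number of majority gates, unless $\mathsf L$ has polynomial-size threshold circuits of depth $o(\log n)$ (Theorem 7.6).

Only the last statement is conditional. Removing its hypothesis would separate non-uniform $\mathsf{TC}^0$ from $\mathsf{P}/\mathrm{poly}$. Likewise, an AND/OR depth bound of $\omega(\log n/\log\log n)$ would separate non-uniform $\mathsf{NC}^1$ from $\mathsf{P}/\mathrm{poly}$.

**Roadmap.** Section 2 reviews earlier work, and Section 3 collects the tools we cite. Section 4 defines the model. Section 5 proves the upper bound. Section 6 constructs the hard function. Section 7 implements it in a VAR model and derives the main results. Section 8 concludes.

## 2 Related Work

### 2.1 Circuit Complexity and Generative Models

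Constant-depth Transformers lie in uniform $\mathsf{TC}^0$ [MS23, Chi24]. This was extended to VAR in [KLL+25] and to FlowAR in [CGK+25]. Li, Liu, Zhou and Ma [LLZM24] observed that $O(\log n)$ steps of chain of thought stay within $\mathsf{AC}^0$ or $\mathsf{TC}^0$, because all possible chains can be checked in parallel. Our upper bound applies their argument to groups of scales.

In the other direction, looped Transformers [MS25] and diffusion language models [JHC25] can simulate a circuit one layer per step. These simulations store a whole layer of the circuit at each step. Near our threshold a scale holds only about $\log n$ bits, so they do not apply.

### 2.2 Limitations of Small-Depth Circuits

The classical task that takes $k$ steps of $O(\log n)$ bits is following $k$ pointers, a special case of distance-$k$ connectivity. Ajtai [Ajt89] showed that it is outside $\mathsf{AC}^0$ for unbounded $k$. This would suffice to locate our threshold for AND/OR circuits, though not to measure the depth beyond it.

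For distance-$k$ connectivity, in various ranges of $k$, polynomial-size circuits need depth $\Omega(\log\log k)$ [BIP98], $\Omega(\log k)$ [Ros14] and $\Omega(\log k/\log\log k)$ [COST16]. Repeated squaring solves the problem in depth $O(\log k)$, so this line of work cannot give the bound $\Omega(k)$ that we prove. A linear bound is known when the step function is available only as an oracle [ACN07]. Our circuits see the whole input and may depend on all the weights.

Our hard function has decision trees of polylogarithmic depth. Arguments based on its average sensitivity therefore give only constant depth bounds.

### 2.3 Pseudorandom Restrictions

The hard function repeatedly applies a pseudorandom restriction to its own input. The seed is hidden in the input by parities, in the spirit of Andreev's function [And87]. Our switching lemma uses Razborov's encoding [Raz95], following its derandomizations [TX13, Kel21, Lyu22], a line of work begun in [AW89]. The additional difficulty is that the circuit can read the bits that determine the seed.

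For majority gates we combine the protocol of Håstad and Goldmann [HG91] with Kane's sensitivity bound [Kan14]. We apply the latter through the usual reduction from noise sensitivity to average sensitivity [DHK+10]. In recent related work, Mantri [Man26] removes circuit layers by correlated projections on a different recursive problem.

## 3 Preliminary

Section 3.1 fixes our conventions. Section 3.2 states the published results that we use.

### 3.1 Basic Notations

Logarithms are in base 2 unless marked, and $[n]=\{1,\dots,n\}$. A *threshold circuit* has constants, NOT gates, and AND, OR and MAJORITY gates of unbounded fan-in. An *AND/OR circuit* has no MAJORITY gates. Size counts gates and wires. Depth ignores NOT gates. Circuits are non-uniform unless we say otherwise, and "uniform" means $\mathsf{DLOGTIME}$-uniform.

We write $\mathrm{DT}(f)$ for decision tree depth. For $f:\{0,1\}^B\to\{0,1\}$, the average sensitivity is $\mathrm{AS}(f)=\sum_{i}\Pr_\xi[f(\xi)\ne f(\xi^{\oplus i})]$, where $\xi^{\oplus i}$ is $\xi$ with bit $i$ flipped. A distribution on bit strings is *$k$-wise independent* if every $k$ coordinates are uniform.

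### 3.2 Basic Tools

**Lemma 3.1** (Bounded independence fools CNFs, [Baz09]). *There is a constant $C$ with the following property. If $k\ge C\log^2(s/\gamma)$, a CNF with at most $s$ clauses has acceptance probabilities within $\gamma$ of each other under the uniform distribution and under any $k$-wise independent distribution.*

A *cylinder intersection* is a set of Boolean matrices with $\nu$ columns of the form $E_1\cap\dots\cap E_\nu$, where membership in $E_j$ does not depend on column $j$.

**Lemma 3.2** (Generalized inner product, [BNS92]). *Let $y$ be a uniform $\mu\times\nu$ Boolean matrix, and let $\mathrm{GIP}(y)=\bigoplus_{i}\bigwedge_{j}y_{i,j}$. Every cylinder intersection $E$ satisfies $|\mathbb E[(-1)^{\mathrm{GIP}(y)}1_E(y)]|\le\exp(-\mu/4^\nu)$.*

**Lemma 3.3** (Polynomial threshold functions, [Kan14]). *If $f$ is the threshold of a real polynomial of degree at most $t$ in $B$ Boolean variables, where $t,B\ge2$, then $\mathrm{AS}(f)\le\sqrt B\,(\log B)^{O(t\log t)}\,2^{O(t^2\log t)}$.*

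**Lemma 3.4** (Small threshold circuits, [HAB02, FKPS85]).

1. *Parity and iterated integer multiplication are in $\mathsf{TC}^0$.*
2. *For each constant $c$, majority on $\log^cN$ bits has AND/OR circuits of constant depth and size $\mathrm{poly}(N)$.*

Take $N=2^{\sqrt{\log n}}$ in Part 2. It follows that a constant-depth threshold circuit of size $\mathrm{polylog}(n)$ has an equivalent constant-depth AND/OR circuit of size $n^{o(1)}$.

## 4 Model Formulation

Section 4.1 describes the pyramid, and Section 4.2 describes generation. We keep the regime of [KLL+25]: one start token, $O(1)$ Transformer layers, hidden dimension $d\le O(n)$, and floating-point numbers $\mathbb F_p$ with $p\le\mathrm{poly}(n)$ bits.

The formula for the Transformer in [KLL+25] abstracts away codebook feedback, position embeddings, residual connections and the MLP nonlinearity. We retain these parts of [TJY+24]. Codebook feedback is essential here, since it is the reason that coarse scales carry few bits.

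### 4.1 Definitions

**Definition 4.1** (Schedule). A schedule consists of a code length $1\le v\le\log n$ and map sizes $1=h_1\le\dots\le h_r$ and $1=w_1\le\dots\le w_r$, with $\sum_kh_kw_k\le n$. The codebook is indexed by $\{0,1\}^v$. The token map $M_k$ is an $h_k\times w_k$ array of codes, so it holds $b_k:=vh_kw_k$ bits.

The *doubling schedule* has $h_k=w_k=2^{k-1}$. For $S\ge n$, put $r_S:=\log_4((\log S)/v)$. Summing a geometric series shows that this schedule satisfies

$$\big|\Delta_S-\max\{0,r-r_S\}\big|\le2.\tag{1}$$

**Definition 4.2** (Up-interpolation layer). An up-interpolation is a linear map $\phi_{\rm up}(Z)_u=\sum_{u'}\omega(u,u')Z_{u'}$, applied to each channel, with two properties.

- For each output position $u$, the positions $u'$ with $\omega(u,u')\ne0$ lie in a $4\times4$ window.
- For each input position $u'$, some $u$ has $|\omega(u,u')|\ge1/n$.

For large $n$, this includes nearest-neighbor, bilinear and standard bicubic interpolation. It also includes the layer of [KLL+25] for any fixed kernel with $W(0)>0$. Our results hold for every such choice.

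### 4.2 Token Map Generation

**Definition 4.3** (VAR model). A model has a code embedding $\mathrm{emb}$, position embeddings $P_k$, an affine output head, and $m=O(1)$ layers. Each layer is a residual softmax attention layer, a residual ReLU MLP of width $O(n)$, or a layer normalization. Given a start token $X\in\mathbb F_p^{1\times d}$, set

$$E_1=X+P_1,\qquad E_k=\phi_{\rm up}(\mathrm{emb}(M_{k-1}))+P_k\quad(k\ge2).$$

At step $k$, the layers are applied to the rows of $E_1,\dots,E_k$, and a row of scale $j$ attends to the rows of scales at most $j$. The head assigns $2^v$ logits to each row of scale $k$. The map $M_k$ consists of the codes with the largest logits, with ties broken lexicographically.

The image is obtained from $M_1,\dots,M_r$ by feature map reconstruction and a decoder with $O(1)$ blocks, as in [KLL+25].

**Definition 4.4** (Step circuits). A *step circuit* for scale $k$ outputs $M_k$ when given $X$ and the maps $M_1,\dots,M_{k-1}$ generated from $X$. It may behave arbitrarily on other inputs.

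A model *has $\mathsf{AC}^0$ steps* if it has constant-depth, polynomial-size AND/OR step circuits for the start tokens $X=(x,0,\dots,0)$ with $x\in\{0,1\}^n$. It *computes* $f$ if, on these start tokens, the first bit of the top-left code of $M_r$ is $f(x)$.

This bit can be displayed in the image. One sets the reconstruction convolutions of the earlier scales to zero and lets the remaining blocks pass the last map through. Our lower bounds therefore also apply to circuits that output only the image.

## 5 Simulating VAR Models

Section 5.1 treats a single scale. Section 5.2 combines the scales.

### 5.1 Computing One Scale

**Lemma 5.1** (One step in $\mathsf{TC}^0$, [KLL+25, Chi24]). *Every VAR model has threshold step circuits of constant depth and polynomial size. The map from $(M_1,\dots,M_r)$ to the image has such circuits too.*

*Proof.* Interpolation, attention, affine maps, normalization and convolution are treated in [KLL+25, Section 5] and [Chi24]. Masking, residual sums, ReLU, code lookup and a maximum over at most $n$ logits need only additions, comparisons and selections. Each of the two computations composes $O(1)$ parallel stages of these operations. ∎

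For statements about uniformity, the model parameters are part of the circuit's input, and $r$ and $v$ are computable in time $O(\log n)$. The circuits above are then uniform for the doubling schedule.

### 5.2 Computing Many Scales

**Theorem 5.2** (Upper bound). *Let $S\ge n$. If a model has polynomial-size step circuits of depth $\delta$, its token maps can be computed in size $S\cdot\mathrm{poly}(n)$ and depth $(2\Delta_S+1)(\delta+2)$. The only MAJORITY gates are those inside copies of the step circuits.*

*Proof.* Divide the scales into consecutive groups. Start each group with the next unused scale, and extend it as long as it holds at most $\log S$ bits. Any two consecutive groups hold more than $\log S$ bits, so together they contribute at least 1 to $\Delta_S$. Hence there are at most $2\Delta_S+1$ groups.

A group with one scale is computed by its step circuit. For any other group, list the at most $S$ candidate values of its maps. For each candidate, run all step circuits of the group in parallel. Give them $X$, the true maps of earlier groups, and the candidate's preceding maps. One AND gate checks that their outputs equal the candidate.

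The true candidate passes, and any other fails at its first incorrect map. Each output bit is therefore the OR of the checks for those candidates in which that bit is 1. ∎

## 6 A Function That Needs Every Round

Section 6.1 defines the hard function. Sections 6.2 and 6.3 show how one level of the function removes one layer of a circuit. Section 6.4 iterates this.

Throughout, $n$ exceeds an absolute constant, and $S$ and the integer $D$ satisfy

$$n\le S\le2^{\log^2n},\qquad1\le D\le\frac{\log n}{20\log\log n}.\tag{2}$$

Set

$$a=\Big\lfloor\frac{\log n}{2D}\Big\rfloor,\quad B=2^a,\quad t=\Big\lceil\frac{6\log S}{a}\Big\rceil,\quad q=ta+\lceil\log n\rceil,\quad\kappa=2q+a,$$

and let $\mu=\lceil\log^{11}n\rceil$ and $\nu=\lfloor\log\log n\rfloor$. Since $9\log\log n\le a\le\frac12\log n$, we have

$$t\le\log^2n,\qquad\sqrt B\ge64t^2,\qquad B^{-t/2}\le S^{-3},\qquad\kappa\le16\log S.\tag{3}$$

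### 6.1 Nested Selection

At each level, the input consists of an encoded key and a table. The key selects one cell in every row of the table, and the selected bits form the input of the next level. A sequential algorithm needs to record only one $\kappa$-bit key per level.

**Definition 6.1** (Keys and addresses). Identify $\mathrm{GF}(2^q)$ with $\{0,1\}^q$ using a polynomial basis. A *key* is a string $\sigma=(\alpha,\beta,\theta)\in\{0,1\}^\kappa$, with $\alpha,\beta\in\mathrm{GF}(2^q)$ and $\theta\in\{0,1\}^a$. Let $e_l=\langle\alpha^l,\beta\rangle\bmod2$, the small-bias sequence of [AGHP92]. The *address* of row $j$ is

$$H_\sigma(j)=\theta\oplus(e_{(j-1)a+1},\dots,e_{ja}).$$

A string $y$ of $Y:=\kappa\mu(\nu+1)$ bits encodes the key $G(y)$ given by

$$G_c(y)=\bigoplus_{l=1}^\mu\big(y_{c,l,0}\oplus(y_{c,l,1}\wedge\dots\wedge y_{c,l,\nu})\big),\qquad c\in[\kappa].$$

**Definition 6.2** (Nested selection function). Let $F_0$ be parity on $n_0=t+1$ bits. For $i\in[D]$, the function $F_i$ has $n_i=Y+Bn_{i-1}$ input bits $x=(y,T)$. The table $T$ has $n_{i-1}$ rows, and its columns are indexed by $\{0,1\}^a$. Define

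$$F_i(y,T)=F_{i-1}(z),\qquad z_j=T[j,H_{G(y)}(j)].$$

Since $B^D\le\sqrt n$, we have $n_D\le(Y+t+1)B^D\le n$. We regard $F_D$ as a function of $n$ bits by adding unused variables. It has a decision tree of depth $DY+t+1=\mathrm{polylog}(n)$.

Fix a level $i\ge1$, and let $\Lambda_\sigma=\{(j,H_\sigma(j)):j\in[n_{i-1}]\}$ be the set of selected cells. For uniform $x=(y,T)$, let $\rho$ be the restriction that leaves $\Lambda_{G(y)}$ free and fixes all other variables as in $x$. In particular, $\rho$ fixes $y$. Conditioned on $\rho$, the free bits $z$ are uniform, and

$$F_i|_\rho=F_{i-1}.\tag{4}$$

**Lemma 6.3** (Properties of the selection).

1. *For a uniform key $\sigma$ and any set $J$ of at least $t$ variables, $\Pr[J\subseteq\Lambda_\sigma]\le2B^{-t}$.*
2. *For fixed $\alpha,\beta$, the $B$ sets $\Lambda_{(\alpha,\beta,\theta)}$ partition the table.*
3. *For uniform $x$, the key $G(y)$ is uniform. Conditioned on any value of the key, $x$ is $(\mu-1)$-wise independent.*

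*Proof.* For Part 1, we may assume that $J$ consists of exactly $t$ cells in distinct rows. For fixed $\theta$, the event prescribes $ta$ distinct bits $e_l$, all with $l\le n$. The parity of a nonempty set $I$ of these bits is $\langle\sum_{l\in I}\alpha^l,\beta\rangle$. It is unbiased unless $\alpha$ is a root of a nonzero polynomial of degree at most $n$. Fourier expansion therefore bounds the probability by $2^{-ta}+n2^{-q}\le2B^{-t}$.

Part 2 holds because each address runs through all columns as $\theta$ varies.

For Part 3, any set of fewer than $\mu$ variables omits some $y_{c,l,0}$ for every $c$. Thus $G(y)$ is uniform given the values of these variables, so it is independent of them. ∎

### 6.2 Removing AND and OR Gates

**Lemma 6.4** (Switching with the key inside the input). *Let $\varphi$ be a DNF of width at most $t$ in the variables $(y,T)$. Then $\Pr_\rho[\mathrm{DT}(\varphi|_\rho)>t]\le4S^{-3}$.*

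*Proof.* Delete contradictory and repeated terms. At most $Q:=(2n+1)^t$ terms remain. Order the terms, and order the literals within each term. Call $\rho$ *bad* if $\mathrm{DT}(\varphi|_\rho)>t$.

**Step 1: Encoding.** The canonical decision tree for $\varphi|_\rho$ finds the first term not yet falsified and queries all its free variables as one batch. It repeats this until that term is satisfied or every term is falsified.

For bad $\rho$, choose a path with more than $t$ queries. Cut it after the first batch that brings the number of queries to at least $t$. This gives terms $\tau_1,\dots,\tau_c$ and disjoint nonempty batches $J_1,\dots,J_c\subseteq\Lambda_{G(y)}$. Here $c\le t$, and the batches contain between $t$ and $2t-1$ variables in total.

For each queried variable, record its position in its term, its answer on the path, and whether it ends a batch. Call this record the *advice*. There are at most $(4t)^{2t}$ possible advice strings.

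**Step 2: Decoding.** Given a full assignment $x$ and advice $A$, the decoder does the following for each batch. It finds the first term satisfied by the current assignment. It uses $A$ to identify variables in that term, and overwrites them with the recorded answers.

The decoder *succeeds* if all these terms and positions exist and all identified variables are distinct. Its *trace* $\tau$ is the list of terms it found. The set $J(A,\tau)$ of identified variables depends only on $A$ and $\tau$, and has at least $t$ elements. The decoder never uses the key.

Fix a bad $\rho$ and its advice. With conditional probability at least $4^{-t}$, the assignment $x$ satisfies the literals of $\tau_j$ on $J_j$ for every $j$. In that case the decoder has trace $(\tau_1,\dots,\tau_c)$. Indeed, before batch $j$ its assignment extends $\rho$ and the first $j-1$ batches of answers. This falsifies every term before $\tau_j$ and satisfies the literals of $\tau_j$ outside $J_j$. The literals on $J_j$ hold by the choice of $x$. Consequently,

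$$\Pr[\rho\text{ is bad}]\le4^t\sum_A\Pr_x\big[\text{the decoder succeeds and }J(A,\tau)\subseteq\Lambda_{G(y)}\big].\tag{5}$$

**Step 3: The trace is almost independent of the key.** Fix $A$. For each of the at most $Q^t$ traces $\tau$ of successful runs, let $\mathcal E_\tau$ be the event that the decoder has this trace. These events are disjoint.

Once $A$ and $\tau$ are fixed, so are the overwritten variables and their new values. Thus $\mathcal E_\tau$ says that, in each of at most $t$ stages, certain terms are false and one term is true. This is a CNF in $x$ with at most $t(Q+t)$ clauses.

Put $\gamma=Q^{-t}$. Then $\log^2(t(Q+t)/\gamma)=O(t^4\log^2n)=O(\log^{10}n)$. By Lemma 3.1 and Lemma 6.3(3), every key $\sigma$ satisfies

$$\Pr[\mathcal E_\tau\mid G(y)=\sigma]\le\Pr[\mathcal E_\tau]+\gamma.$$

By Lemma 6.3(1), the summand for $A$ in (5) is at most

$$\sum_\tau\Pr_\sigma[J(A,\tau)\subseteq\Lambda_\sigma]\,(\Pr[\mathcal E_\tau]+\gamma)\le2B^{-t}(1+Q^t\gamma)=4B^{-t}.$$

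Using (3), we conclude that $\Pr[\rho\text{ is bad}]\le4(64t^2/B)^t\le4B^{-t/2}\le4S^{-3}$. ∎

### 6.3 Removing Majority Gates

**Lemma 6.5** (Majority gates become almost constant). *Suppose $t<\nu$. Let $f$ be the majority of at most $S$ decision trees of depth at most $t$ in $(y,T)$. Then*

$$\mathbb E_\rho\min_{b\in\{0,1\}}\Pr_z[f|_\rho(z)\ne b]\le B^{-2/5}.$$

*Proof.* Let $\eta$ be an independent uniform string of length $n_i$. Let $\eta_\sigma$ agree with $\eta$ on $\Lambda_\sigma$ and be zero elsewhere. Conditioned on $\rho$, the strings $x$ and $x\oplus\eta_{G(y)}$ are independent uniform completions of $\rho$. Since $\min\{s,1-s\}\le2s(1-s)$ for $s\in[0,1]$, it suffices to bound

$$\Pr[f(x)\ne f(x\oplus\eta_{G(y)})].\tag{6}$$

**Step 1: Replacing the key by an independent key.** Fix $\sigma$, $T$ and $\eta$, and let $\psi(y)$ be the indicator of $f(x)\ne f(x\oplus\eta_\sigma)$. Consider a nonempty $U\subseteq[\kappa]$. Fix all variables $y_{c,l,0}$, and all $y_{c,l,j}$ with $c\notin U$. The remaining variables form a $|U|\mu\times\nu$ matrix, on which $\bigoplus_{c\in U}G_c$ is $\mathrm{GIP}$ or its negation.

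Each accepting path of a tree reads at most $t<\nu$ variables. Assign the path to a column that it does not read. For each of the two evaluations of $f$ and each column $j$, count the satisfied paths assigned to $j$. This count lies between $0$ and $S$ and does not depend on column $j$.

The $2\nu$ counts determine $\psi$. Hence $\psi$ is a sum of at most $(S+1)^{2\nu}$ indicators of cylinder intersections. Apply Lemma 3.2 and average over the fixed variables. As $\mu/4^\nu\ge\log^9n$, we get

$$\Big|\mathbb E_y\big[(-1)^{\sum_{c\in U}G_c(y)}\psi(y)\big]\Big|\le(S+1)^{2\nu}\exp(-\log^9n)\le\frac{2^{-\kappa}}n.$$

Expanding the indicator of $G(y)=\sigma$ in characters gives

$$\Pr_y[G(y)=\sigma,\ \psi(y)=1]\le2^{-\kappa}(\mathbb E\psi+1/n).$$

Sum over $\sigma$ and average over $T$ and $\eta$. This bounds (6) by $1/n+\Pr[f(x)\ne f(x\oplus\eta_\sigma)]$, where $\sigma$ is now uniform and independent of $x$ and $\eta$.

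**Step 2: Sensitivity.** Fix $\alpha$, $\beta$ and $\eta$. For $\xi\in\{0,1\}^B$, indexed by $\theta$, define

$$f_x(\xi)=f\Big(x\oplus\bigoplus_\theta\xi_\theta\,\eta_{(\alpha,\beta,\theta)}\Big).$$

By Lemma 6.3(2), each input bit of $f$ depends on at most one $\xi_\theta$. So $f_x$ is the threshold of a polynomial of degree at most $t$. For every fixed $\xi$, the argument of $f$ is uniform when $x$ is uniform. Therefore

$$\Pr_{x,\theta}[f(x)\ne f(x\oplus\eta_{(\alpha,\beta,\theta)})]=\frac{\mathbb E_x\mathrm{AS}(f_x)}B\le B^{-1/2}\,2^{O((\log\log n)^3)},$$

by Lemma 3.3 and $t<\log\log n$. Finally, $\log B\ge6\log S/t\ge6\log n/\log\log n$, and $1/n\le B^{-2}$. So (6) is at most $B^{-2/5}$ for large $n$. ∎

### 6.4 Removing All Layers

**Theorem 6.6** (Nested selection needs depth). *Assume (2). Let $C$ be a circuit of size at most $S$ and depth at most $D$, and let $x$ be uniform.*

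1. *If $C$ is an AND/OR circuit, then $\Pr[C(x)=F_D(x)]\le\frac12+4S^{-2}$.*
2. *If $D\log S\le\frac1{20}\log n\log\log n$ and $C$ has at most $n^{1/(10D)}$ MAJORITY gates, then $\Pr[C(x)=F_D(x)]\le\frac12+3n^{-1/(10D)}$.*

*Proof.* By averaging, we may fix the unused variables. In Part 2 we have $t\le(12+o(1))D\log S/\log n+1<\nu$, so Lemma 6.5 is available whenever MAJORITY gates occur.

Consider circuits of fan-in at most $S$ whose inputs are decision trees of depth at most $t$. We prove the following by induction on $i$. If such a circuit has depth at most $i$, with $g_1$ AND/OR gates and $g_2$ MAJORITY gates, then it agrees with $F_i$ with probability at most

$$\tfrac12+4g_1S^{-3}+g_2B^{-2/5}.$$

For $i=0$, the circuit is one tree of depth at most $t$. It agrees with parity on $t+1$ bits with probability exactly $1/2$.

For $i\ge1$, apply $\rho$. Absorb negations of trees into the trees, and replace each gate whose inputs are all trees as follows.

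- An OR of trees is a DNF of width $t$, and an AND of trees is the negation of one. Replace the restricted gate by an equivalent tree of depth at most $t$ if one exists, and by $0$ otherwise.
- Replace a restricted MAJORITY gate by its more likely value.

Over the choice of $\rho$ and $z$, a replacement of the first kind errs with probability at most $4S^{-3}$, by Lemma 6.4. One of the second kind errs with probability at most $B^{-2/5}$, by Lemma 6.5.

For every $\rho$, the new circuit has depth at most $i-1$ and contains only the gates that were not replaced. By (4), the induction hypothesis bounds its agreement with $F_i|_\rho$. Adding the errors of the replaced gates completes the induction.

Now take $i=D$, and use $g_1\le S$ and $B\ge\frac12n^{1/(2D)}$. ∎

## 7 Complexity of VAR Models with Many Scales

Section 7.1 shows that each key is easy to compute from the earlier keys. Section 7.2 shows how to pass the keys up the pyramid. Section 7.3 states the main results.

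### 7.1 Computing the Keys

Let $x^{(D)},\dots,x^{(0)}$ be the successive inputs in the evaluation of $F_D(x)$, and let $\sigma_D,\dots,\sigma_1$ be the keys.

**Lemma 7.1** (One key in $\mathsf{AC}^0$). *Each bit of $\sigma_i$ can be computed from $x,\sigma_D,\dots,\sigma_{i+1}$ by an AND/OR circuit of size $n^{1/2+o(1)}$, whose depth is an absolute constant. The same holds for $F_D(x)$, given $x$ and all the keys.*

*Proof.* First consider $e_l$ for a fixed $l\le n$. The element $\alpha^l$ is a product of at most $\log n+1$ elements $\alpha^{2^j}$, each of which is a $\mathrm{GF}(2)$-linear function of $\alpha$. Regard these elements as integer polynomials with coefficients in $\{0,1\}$. Evaluate them at $2^{q\lceil\log n+2\rceil}$ and multiply the resulting integers. The binary expansion of the product lists the coefficients of the product polynomial.

Reduction modulo 2 and modulo the field polynomial needs only parities, and the inner product with $\beta$ is a parity of ANDs. So $e_l$ has a constant-depth threshold circuit of size $\mathrm{polylog}(n)$. By Lemma 3.4, each address $H_\sigma(j)$, for fixed $j$, has a constant-depth AND/OR circuit of size $n^{o(1)}$. So do $G$ and $F_0$.

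Next fix a position $j_i$ in $x^{(i)}$. Its location in $x$ is the end of a chain $j_i,\dots,j_D$, where $j_l$ is the position of the cell $(j_{l-1},H_{\sigma_l}(j_{l-1}))$ in $x^{(l)}$. There are at most $B^D\le\sqrt n$ candidate chains. For each candidate, check all its address equations in parallel, and take the AND of the checks with $x_{j_D}$. The OR over all candidates is bit $j_i$ of $x^{(i)}$.

We need only $Y$ such bits if $i\ge1$, and $t+1$ such bits if $i=0$. Apply $G$ or $F_0$ to them. ∎

### 7.2 Computing with Token Maps

Call a position a *carrier* if its row and column are both $1$ modulo $4$. A $4\times4$ window contains at most one carrier. The carriers of scale $k$ hold $v\lceil h_k/4\rceil\lceil w_k/4\rceil\ge b_k/16$ bits.

**Lemma 7.2** (Passing messages through the pyramid). *Let $s_k=C_k(x,s_1,\dots,s_{k-1})$ for $k\in[r]$, where the $C_k$ are constant-depth AND/OR circuits whose sizes and output lengths sum to $O(n)$. Suppose each $s_k$, which may be empty, fits in the carriers of scale $k$. Then some VAR model with $m=O(1)$, $d=O(n)$ and $p=O(\log n)$ writes $s_k$ in the carriers of $M_k$, starting at the top left, and zeros elsewhere. This model has $\mathsf{AC}^0$ steps.*

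*Proof.* Give every intermediate quantity its own channel, initially zero. A residual MLP can then write $O(n)$ ReLUs of affine functions into fresh channels. We use the zero test

$$\zeta(s)=\mathrm{ReLU}\big(1-4n\,\mathrm{ReLU}(s)-4n\,\mathrm{ReLU}(-s)\big).$$

Its values lie in $[0,1]$. It equals 1 at $s=0$ and equals 0 when $|s|\ge1/(2n)$, also after rounding.

For each carrier $u'$ of scale $k$ that holds message bits, the position embeddings supply a *writer flag*, which is 1 only at that carrier. If $k<r$, they also supply a *reader flag*. It is 1 only at one position $u$ of scale $k+1$ with $|\omega(u,u')|\ge1/n$. There are $O(n)$ flags. The embedding $\mathrm{emb}$ places the bits of a code in $v$ dedicated channels.

Assume inductively that the earlier maps are as claimed. The layers perform four operations.

**Reading.** At the reader position of $u'$, all other positions in the interpolation window have the zero code. So the $j$-th code channel equals $\omega(u,u')$ times bit $j$ of the carrier. For each message bit, compute

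$$\mathrm{ReLU}\big(\text{reader flag}-\zeta(\text{code channel }j)\big).$$

This equals the message bit at its reader position and is zero in every other row.

**Broadcasting.** Use one attention layer with $W_Q=W_K=0$ to average these channels, and the channels of $x$, into fresh channels. Each averaged channel is nonzero in at most one of the at most $n$ visible rows. After rounding, its average is either zero or at least $1/(2n)$. Applying $1-\zeta$ recovers the bit. Every row of scale $k$ now holds $x,s_1,\dots,s_{k-1}$, with zeros in place of the later messages.

**Computing.** Evaluate all the circuits $C_j$ in every row, with one channel per gate. An AND of $c$ bits is $\mathrm{ReLU}(\text{sum}-c+1)$, negation is affine, and OR follows by De Morgan's law. In the rows of scale $k$, the circuit $C_k$ outputs $s_k$.

**Writing.** For $j\in[v]$, take the AND of each writer flag with the $j$-th bit intended for its carrier. Let $o_j$ be the OR of these values. Give the code $c\in\{0,1\}^v$ the logit $\sum_j(2c_j-1)(2o_j-1)$. Its unique maximizer is $c=o$, as required.

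This uses $O(1)$ layers and $O(n)$ channels. Apart from the inputs to the zero tests, every value that affects the result is an integer of magnitude $O(n)$. So $O(\log n)$ bits of precision suffice. The circuits $C_k$, with their outputs padded by zeros, are step circuits. ∎

**Lemma 7.3** (Grouping the scales). *Let $S\ge n$ and let $D\ge1$ be an integer. Suppose that $D\le\Delta_S/600$, or that the schedule is doubling and $D\le r-r_S-6$. Then $[r-1]$ contains $D$ disjoint intervals of scales, each of which has carriers holding at least $16\log S$ bits.*

*Proof.* Scan the scales $1,\dots,r-1$, and close an interval as soon as its maps hold $256\log S$ bits. Each closed interval contributes less than 257 to $\Delta_S$. So do all the remaining scales together, including scale $r$. Hence more than $\Delta_S/257-1$ intervals are closed, and under the first hypothesis this is at least $D$.

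In the doubling schedule, every scale $k\ge r_S+5$ has $b_k\ge256\log S$ and can serve as an interval by itself. There are at least $r-r_S-6$ such scales in $[r-1]$. ∎

### 7.3 Main Result

**Theorem 7.4** (Depth lower bound for VAR). *Let $n$ be sufficiently large, and let $S$ and $D$ satisfy (2). Consider any schedule with $D\le\Delta_S/600$, or a doubling schedule with $D\le r-r_S-6$. Then some VAR model on this schedule, with $O(1)$ layers, hidden dimension $O(n)$, precision $O(\log n)$ and $\mathsf{AC}^0$ steps, computes a function $f$ with the following properties.*

1. *Every AND/OR circuit of size $S$ and depth $D$ agrees with $f$ on at most a $\frac12+4S^{-2}$ fraction of inputs.*
2. *If $D\log S\le\frac1{20}\log n\log\log n$, every threshold circuit of size $S$ and depth $D$ with at most $n^{1/(10D)}$ MAJORITY gates agrees with $f$ on at most a $\frac12+3n^{-1/(10D)}$ fraction of inputs.*

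*All implied constants are absolute.*

*Proof.* Take $f=F_D$ and the intervals of Lemma 7.3. By (3), each interval has room for one key. Write $\sigma_D,\dots,\sigma_1$ in successive intervals, and write $F_D(x)$ at scale $r$.

Each of these $D\kappa+1$ bits is determined by $x$ and the contents of earlier intervals. By Lemma 7.1, the bits have constant-depth circuits of total size $n^{1/2+o(1)}$. Lemma 7.2 gives the model, and Theorem 6.6 gives both bounds. ∎

**Corollary 7.5** (Optimal depth). *Every model with $\mathsf{AC}^0$ steps has a constant $c$ such that, for $S\ge n^c$, its token maps have AND/OR circuits of size $S$ and depth $O(1+\Delta_S)$. This depth is optimal up to a constant factor, on every schedule, whenever $S\le2^{\log^2n}$ and $\Delta_S\le\log n/\log\log n$.*

*Proof.* Apply Theorem 5.2 with $\sqrt S$ in place of $S$, and note that $\Delta_{\sqrt S}\le2\Delta_S$. If $\Delta_S<600$, the depth is already constant. Otherwise apply Theorem 7.4 with $D=\lfloor\Delta_S/600\rfloor$. ∎

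**Theorem 7.6** (When constant depth suffices). *Fix a schedule for each $n$, and let $\Delta_n$ be its effective number of scales at size $S=n$.*

1. *If $\Delta_n$ is bounded, every VAR model on these schedules is in $\mathsf{TC}^0$. If the model has $\mathsf{AC}^0$ steps, its token maps are in $\mathsf{AC}^0$.*
2. *If $\Delta_n$ is unbounded, some model with $\mathsf{AC}^0$ steps computes a function that has no constant-depth, polynomial-size circuits with $n^{o(1)}$ MAJORITY gates.*
3. *If $\Delta_n\to\infty$, some model with $\mathsf{AC}^0$ steps computes a function outside $\mathsf{TC}^0$, unless every language in $\mathsf L$ has polynomial-size threshold circuits of depth $o(\log n)$.*

*Proof.* Part 1 follows from Lemma 5.1 and Theorem 5.2 with $S=n$.

For Part 2, choose disjoint infinite sets $I_1,I_2,\dots$ of lengths such that $\Delta_n\ge600K^2$ for all $n\in I_K$. At such a length, the size $S=n^K$ gives $\Delta_S\ge\Delta_n/K\ge600K$. For all large $n\in I_K$, use the model of Theorem 7.4 with this $S$ and with $D=K$. At the remaining lengths, use a model that outputs zeros.

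Any constant-depth, polynomial-size family has depth at most $K$ and size at most $n^K$ for some $K$. If it has $n^{o(1)}$ MAJORITY gates, it fails at all large $n\in I_K$, by Theorem 7.4(2).

For Part 3, take $n=N^3$ and $K=\lfloor\min\{\Delta_n/600,\log n\}\rfloor$, so that $K\to\infty$. Let $x$ encode a map $\pi:[N]\to[N]$, a vertex $u$, and a bit index. Lemma 7.3 with $S=n$ gives $K$ intervals. Write $\pi^j(u)$ in the $j$-th interval, and write the requested bit of $\pi^K(u)$ at the last scale. These lookups have total size $N\,\mathrm{polylog}(N)$, so Lemma 7.2 gives a model with $\mathsf{AC}^0$ steps.

Suppose its function is in $\mathsf{TC}^0$. Running copies for all vertices and bit indices turns the table of $\pi$ into the table of $\pi^K$ in constant depth. Repeating this $\lceil\log N/\log K\rceil=o(\log N)$ times computes an iterate of $\pi$ with exponent at least $N$.

Apply this to the successor map on the configurations of a logspace machine, with halting configurations as fixed points. Here $N$ is polynomial in the input length, and the table is computable from the input in $\mathsf{AC}^0$. The iterate reveals whether the machine accepts. ∎

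**Corollary 7.7** (The doubling pyramid). *For the doubling schedule, let $j=r-\log_4((\log n)/v)$.*

1. *If $j\le O(1)$, every VAR model is in uniform $\mathsf{TC}^0$.*
2. *If $j\to\infty$, the conclusions of Theorem 7.6(2) and (3) hold.*
3. *If $j\to\infty$ and $j\le\log n/(20\log\log n)$, some model with $\mathsf{AC}^0$ steps requires depth $(1-o(1))j$ in every polynomial-size family of AND/OR circuits. Depth $O(j)$ suffices for the token maps of every model with $\mathsf{AC}^0$ steps.*

*Proof.* In Part 1, all the maps together hold at most $v4^r=O(\log n)$ bits. For a suitable $S=\mathrm{poly}(n)$, the proof of Theorem 5.2 therefore uses a single group. The copies of the uniform step circuits are indexed by a scale and an $O(\log n)$-bit candidate, so the resulting circuit is uniform.

Part 2 follows from (1).

For Part 3, take $S=n^j$. It eventually exceeds every polynomial, and $r_S=r_n+\log_4j$. Apply Theorem 7.4 with $D=\lfloor j-\log_4j-6\rfloor$. The upper bound follows from Theorem 5.2 and (1). ∎

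The same quantity locates the threshold for other schedules with a fixed codebook. If the side lengths are $1,2,3,\dots,r$, then $\Delta_n$ is bounded exactly when $r=O(\log^{1/3}n)$. If every map is a single token, then $\Delta_n=\Theta(r/\log n)$. In that case Corollary 7.5 shows that enumerating $\Theta(\log n)$ tokens at a time is an optimal AND/OR simulation, up to a constant factor in depth, for $r=O(\log^2n/\log\log n)$.

## 8 Conclusion

The depth needed to simulate a VAR model is governed by $\sum_k\min\{1,b_k/\log S\}$. In a doubling pyramid with a fixed codebook, the first $\log_4\log n$ scales together cost constant depth, which extends the theorem of [KLL+25]. Each later scale costs an AND/OR circuit another layer in the worst case, up to depth of order $\log n/\log\log n$. Allowing $n^{o(1)}$ majority gates does not move the threshold. For unrestricted threshold circuits we have established the threshold only under a hypothesis on logarithmic space. We leave open whether the linear growth beyond it follows from a comparable hypothesis.

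## References

- [ACN07] K. Aehlig, S. Cook, P. Nguyen. Relativizing small complexity classes and their theories. CSL, 2007.
- [AGHP92] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- [Ajt89] M. Ajtai. First-order definability on finite structures. *Annals of Pure and Applied Logic*, 1989.
- [And87] A. Andreev. On a method for obtaining more than quadratic effective lower bounds for the complexity of $\pi$-schemes. *Moscow University Mathematics Bulletin*, 1987.
- [AW89] M. Ajtai, A. Wigderson. Deterministic simulation of probabilistic constant depth circuits. *Advances in Computing Research*, 1989.
- [Baz09] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 2009.
- [BIP98] P. Beame, R. Impagliazzo, T. Pitassi. Improved depth lower bounds for small distance connectivity. *Computational Complexity*, 1998.
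- [BNS92] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.
- [CGK+25] Y. Cao, C. Gong, Y. Ke, X. Li, Y. Liang, Z. Sha, Z. Shi, Z. Song. On computational limits of FlowAR models: expressivity and efficiency. arXiv:2502.16490.
- [Chi24] D. Chiang. Transformers in uniform $\mathsf{TC}^0$. arXiv preprint, 2024; *TMLR*, 2025.
- [COST16] X. Chen, I. Oliveira, R. Servedio, L.-Y. Tan. Near-optimal small-depth lower bounds for small distance connectivity. STOC, 2016.
- [DHK+10] I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. Servedio, L.-Y. Tan. Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. STOC, 2010.
- [FKPS85] R. Fagin, M. Klawe, N. Pippenger, L. Stockmeyer. Bounded-depth, polynomial-size circuits for symmetric functions. *Theoretical Computer Science*, 1985.
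- [HAB02] W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.
- [HG91] J. Håstad, M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.
- [JHC25] H. Jiang, N. Haghtalab, L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014.
- [Kan14] D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 2014. Theorem 2 of arXiv:1210.1283.
- [Kel21] Z. Kelley. An improved derandomization of the switching lemma. STOC, 2021.
- [KLL+25] Y. Ke, X. Li, Y. Liang, Z. Shi, Z. Song. Circuit complexity bounds for visual autoregressive model. arXiv:2501.04299.
- [LLZM24] Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR, 2024.
- [Lyu22] X. Lyu. Improved pseudorandom generators for $\mathsf{AC}^0$ circuits. CCC, 2022.
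- [Man26] A. Mantri. Classical verification of quantum computation beyond the polynomial hierarchy. arXiv:2610.37635.
- [MS23] W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. *TACL*, 2023.
- [MS25] W. Merrill, A. Sabharwal. Exact expressive power of transformers with padding. NeurIPS, 2025.
- [Raz95] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.
- [Ros14] B. Rossman. Formulas vs. circuits for small distance connectivity. STOC, 2014.
- [TJY+24] K. Tian, Y. Jiang, Z. Yuan, B. Peng, L. Wang. Visual autoregressive modeling: scalable image generation via next-scale prediction. NeurIPS, 2024.
- [TX13] L. Trevisan, T. Xue. A derandomized switching lemma and an improved derandomization of $\mathsf{AC}^0$. CCC, 2013.
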